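# On the long-run stability of the run-length posterior

Claude

*Autonomous unpublished manuscript*

## Abstract

Bayesian on-line changepoint detection reports a posterior for the run length, the time since the last change. We ask how far apart two such posteriors end up when nearly indistinguishable likelihoods are applied to one long stream in which nothing changes. We treat two-parameter models, such as location–scale families, as the hazard $H$ tends to zero. Under Bayes' rule with a correct likelihood, the run length concentrates at $\exp\{(\pi+o(1))/\sqrt{2cH}\}$ for an explicit constant $c$. Arbitrarily small changes to the likelihood or the prior can then drive the total-variation divergence (TVD) between the posteriors to one. Below a critical learning rate, the log run length is instead uniform on an interval of length of order $1/H$, and we find the limiting TVD exactly. For updating with the β-divergence (βD), this limit vanishes as smooth likelihoods approach each other in TVD. The Gaussian and Student's-t models exhibit both behaviours.

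## 1 Introduction

Given a loss $\ell$, a prior density $p_0$ and a constant hazard $H$, general Bayesian updating assigns to a segmentation $0=s_0<s_1<\dots<s_{k+1}=t$ of data $y_{1:t}$ a probability proportional to

$$z^k\prod_{j=0}^{k}\int \exp\Big\{-\sum_{s_j<i\le s_{j+1}}\ell(\theta,y_i)\Big\}p_0(\theta)\,d\theta,\qquad z=\frac{H}{1-H}.\tag{1}$$

Bayesian on-line changepoint detection (BOCPD) tracks the resulting law $p_t$ of the run length $r=t-s_k$ (Adams & MacKay, 2007; Fearnhead & Liu, 2007).

A decision maker (DM) can seldom defend one likelihood against its close neighbours. Jewson, Smith and Holmes (2019) therefore study the stability of posterior predictives across TVD neighbourhoods of likelihoods. They suggest that run-length posteriors should inherit this stability. As evidence they plot the TVD between the run-length posteriors of a Gaussian and a Student's-t model over 200 observations.

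We ask where that curve settles on a long stream with no change. Bounds on predictives do not answer this, because $p_t$ aggregates exponentially many segmentations. Models with two parameters are especially delicate. A segment of length $n$ then carries an Occam factor of order $1/n$, so every scale of segment length contributes.

The answer is discontinuous in the learning rate, and Bayes' rule lies at the discontinuity. Take a correct likelihood and two priors whose densities at the true parameter have ratio $0.99$. If the likelihood is raised to any fixed power $w<1$, the limiting TVD is $0.01$. At $w=1$ it is $1$.

Section 2 reviews earlier work and Section 3 describes the updates. Section 4 states the results, and Section 5 applies them to the Gaussian and Student's-t models. Section 6 lists what remains open.

## 2 Related work

The stability theorems of Jewson et al. (2019, 2024) concern models without changepoints. Smith and Rigat (2012) show that ordinary posteriors are stable to smooth perturbations of the prior. For BOCPD, Knoblauch, Jewson and Damoulas (2018) prove that a βD recursion can be tuned so that no single outlier forces a changepoint. Altamirano, Briol and Knoblauch (2023) develop a robust and scalable alternative. These works do not bound the distance between two run-length posteriors over long times. Retrospective posterior consistency is studied by Barry and Hartigan (1992) and Guha and Datta (2021).

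Mathematically, (1) is a disordered renewal model. A close relative is the copolymer of Berger, Giacomin and Lacoin (2019), whose excursion law is nearly $1/n$ but whose critical behaviour is different. From this literature we borrow fractional moments with coarse graining (Derrida, Giacomin, Lacoin & Toninelli, 2009) and the rare-stretch argument (Bodineau & Giacomin, 2004).

Our main debt is to Derrida and Retaux (2014). Equation (6) below and its exponential solutions appear in their non-rigorous analysis of a recursion on a tree. Rigorous results for such recursions include those of Chen et al. (2021) and Hu, Mallein and Pain (2020). McCulloch and Nahum (2026) give physical arguments for infinite-order transitions in Bayesian tracking. We prove that the Derrida–Retaux equation governs standard BOCPD, with matching constants in the upper and lower bounds. To our knowledge, neither the run-length laws below nor the limiting TVD have been obtained before.

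## 3 General Bayesian changepoint detection

Following Bissiri, Holmes and Walker (2016), a likelihood $f(\cdot;\theta)$ and a learning rate $w>0$ can be turned into a loss in several ways. The choice $\ell=-w\log f$ targets the Kullback–Leibler divergence (KLD), and is Bayes' rule when $w=1$. For $1<\beta\le2$ the βD loss is

$$\ell(\theta,y)=w\Big\{-\frac{f(y;\theta)^{\beta-1}}{\beta-1}+\frac1\beta\int f(x;\theta)^\beta dx\Big\}.\tag{2}$$

We apply the loss jointly to changepoints and parameters, as in (1). For Bayes' rule this is standard BOCPD. For the βD it differs from the recursion of Knoblauch et al. (2018), used by Jewson et al. (2019), which scores the predictive density.

## 4 Theoretical contribution

Throughout, $y_1,y_2,\dots$ are independent with density $g$, and $\Theta\subset\mathbb R^2$. An *analysis* is a loss together with a prior. Proofs are in the Appendix.

### 4.1 Notions of stability

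**Definition 1** (Long-run disagreement)**.** For analyses labelled $f$ and $h$, we write $\mathcal D(f,h)=d$ if

$$\lim_{H\to0}\ \limsup_{t\to\infty}\ \mathbb E\big|\mathrm{TVD}(p_t^f,p_t^h)-d\big|=0 .$$

As in Jewson et al. (2019), likelihoods lie in $\mathcal N^{\rm TVD}_\epsilon$ if $\mathrm{TVD}(f(\cdot;\theta),h(\cdot;\theta))<\epsilon$ for all $\theta$. Stability means that $\mathcal D(f,h)$ is small when $\epsilon$ is small.

### 4.2 Conditions, notation and assumptions

Every analysis is assumed to satisfy two conditions.

**Condition 1** (Local regularity)**.** The expected loss has a unique minimiser $\theta^*$, interior to $\Theta$, and $\mathcal J=\mathbb E\nabla^2\ell(\theta^*,y)$ is positive definite. Near $\theta^*$ the loss is $C^3$ in $\theta$. Its derivatives of orders one to three are bounded there by some $\Gamma(y)$ with $\mathbb Ee^{a\Gamma}<\infty$ for some $a>0$. The prior density is bounded and positive on $\Theta$, and Lipschitz near $\theta^*$.

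Write $\xi(\theta,y)=\ell(\theta^*,y)-\ell(\theta,y)$.

**Condition 2** (Global regularity)**.** One of the following holds.

- **(B)** $\Theta$ is compact and convex, and $\xi$ is bounded and continuous in $\theta$.
- **(C)** $\ell=-w\log f$ with $w\le1$, the densities have a common support, and $g=f(\cdot;\theta^*)$. Some bounded vector statistic $\phi$ satisfies $|\mathbb E_\theta\phi-\mathbb E_{\theta^*}\phi|\ge\min(|\theta-\theta^*|,1)$ for all $\theta$.

Case (C) includes the Gaussian model with its normal–inverse-gamma prior. Indeed, the values of the distribution function at two points are smooth coordinates for that model, so $\phi$ can be a multiple of two indicators.

Up to a common factor, the integrals in (1) can be replaced by

$$W(s,u)=\int\exp\Big\{\sum_{s<i\le u}\xi(\theta,y_i)\Big\}p_0(\theta)\,d\theta .$$

Define

$$\psi(y)=-\mathcal J^{-1/2}\nabla\ell(\theta^*,y),\qquad \Sigma=\operatorname{Cov}\psi,\qquad c=\frac{2\pi\,p_0(\theta^*)}{\sqrt{\det\mathcal J}},$$

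$$\bar\gamma=\sup\{\gamma\ge0:\ \mathbb Ee^{\gamma\xi(\theta,y)}\le1\text{ for all }\theta\}.$$

The last quantity is the constant in the central condition of van Erven et al. (2015). Multiplying the loss by $w$ divides it by $w$.

We call an analysis *cautious* if $\bar\gamma>1$, *overconfident* if $\bar\gamma<1$, and *exact* if it satisfies (C) with $w=1$. Under (C) we have $\Sigma=wI$ and $\bar\gamma=1/w$. A cautious analysis has $\Sigma\prec I$, and for it we put $\bar c=c/\sqrt{\det(I-\Sigma)}$.

### 4.3 Cautious analyses

For a cautious analysis, the posterior mass of a run length depends asymptotically only on the data in that run.

**Theorem 1** (The run length of a cautious analysis)**.** Let $T=1/(\bar cH)$ and $q_t(r)=zW(t-r,t)\mathbf 1\{r\le e^T\}$. Then

$$\lim_{H\to0}\ \limsup_{t\to\infty}\ \mathbb E\sum_r|p_t(r)-q_t(r)|=0 .$$

In the same limit, $p_t(r\le e^{aT})\to a$ in probability for each $a\in(0,1]$.

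**Theorem 2** (Disagreement between cautious analyses)**.** Let $f$ and $h$ be cautious. Let $(N_f,N_h)$ be centred Gaussian with the covariance of $(\psi_f(y),\psi_h(y))$. Then

$$\mathcal D(f,h)=1-\frac{\mathbb E\min\{c_fe^{|N_f|^2/2},\ c_he^{|N_h|^2/2}\}}{\max(\bar c_f,\bar c_h)}<1 .\tag{3}$$

If the analyses differ only in their priors $p_0$ and $p_0'$, this becomes

$$\mathcal D=1-\frac{\min\{p_0(\theta^*),p_0'(\theta^*)\}}{\max\{p_0(\theta^*),p_0'(\theta^*)\}}.\tag{4}$$

### 4.4 The KLD

As $w\uparrow1$ in case (C), $\bar c$ diverges. Our main theorem describes what happens at $w=1$.

**Theorem 3** (The run length under Bayes' rule)**.** For an exact analysis and every $\epsilon>0$,

$$\lim_{H\to0}\ \limsup_{t\to\infty}\ \mathbb E\,p_t\Big(\Big|\sqrt H\log r-\frac{\pi}{\sqrt{2c}}\Big|>\epsilon\Big)=0 .\tag{5}$$

Here is the heuristic behind the proof. A segment of length $n$ has weight about $ce^U/n$, where $U$ is standard exponential. Since $\mathbb Ee^U=\infty$, means must be truncated. Let $F(x,a)$ be the mean, truncated at $e^x$, of the weight per site of all clusters of changepoints in a window of length $e^a$. Averaging adjacent windows shifts the truncation level. Joining two clusters by a segment convolves their truncated means. This suggests

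$$\partial_aF=\partial_xF+c\int_0^xF(v,a)F(x-v,a)\,dv,\qquad F(x,0)=H.\tag{6}$$

With $\omega=\sqrt{2cH}$, the solution is $H\sec^2(\omega a/2)\exp\{\omega x\tan(\omega a/2)\}$, which blows up at $a=\pi/\omega$. The Appendix replaces (6) by a rigorous inequality in each direction.

Overconfident analyses have much shorter memories.

**Proposition 1.** For an overconfident analysis there is $K<\infty$ such that $\sup_t\mathbb E\,p_t(r>H^{-K})\to0$ as $H\to0$.

**Corollary 1** (Instability of Bayes' rule)**.** Let $f$ be exact. Then $\mathcal D(f,h)=1$ whenever $h$ is cautious, overconfident, or exact with $c_h\ne c_f$.

Two DMs who both hold correct likelihoods can therefore disagree completely. Any change to $p_0(\theta^*)$ alone is enough, in contrast to (4).

### 4.5 The βD

**Theorem 4** (Long-run stability of βD updating)**.** Suppose that:

- $\Theta$ is compact and convex, and all analyses use the loss (2) with the same $\beta$, $w$ and prior;
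- $(f,h_k)\in\mathcal N^{\rm TVD}_{\epsilon_k}$ with $\epsilon_k\to0$, and the densities $g,f,h_k$ are bounded by $M$;
- the losses are $C^3$ in $\theta$, with derivatives bounded uniformly in $y$, $\theta$ and $k$;
- the analysis $f$ satisfies Condition 1.

Let $w^*$ be the value of $\bar\gamma$ for $f$ at $w=1$. Then $w^*>0$. For each $w<w^*$, the limit $\mathcal D(f,h_k)$ exists for large $k$ and tends to $0$.

Neither likelihood needs to be correct, and no tail condition is placed on $g$.

## 5 The Gaussian and Student's-t likelihoods

Let $g$ be standard Gaussian. Let $f$ and $h_\nu$, $\nu\ge1$, be the Gaussian and Student's-$t_\nu$ models in $\theta=(\mu,\sigma)$. Take $\Theta$ to be a compact rectangle with the relevant minimisers in its interior. The TVD between the models tends to zero as $\nu\to\infty$.

**Proposition 2.** Under Bayes' rule, $\mathcal D(f,h_\nu)=1$ for every finite $\nu$. Under the βD with $w<w^*$, $\mathcal D(f,h_\nu)\to0$ as $\nu\to\infty$.

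No outliers are involved. On clean Gaussian data the Student's-t analysis is overconfident, so its memory is at most polynomial in $1/H$. The memory of the Gaussian analysis is exponential in $H^{-1/2}$.

## 6 Further work

Our results are asymptotic, and the time scales can be far longer than any real stream. They do not contradict experiments in which the two likelihoods behave alike.

We have not determined $\mathcal D$ for two overconfident analyses, for two exact analyses with equal $c$, or for non-exact analyses with $\bar\gamma=1$. The recursion of Knoblauch et al. (2018) and streams with real changes are also not covered. Comparing Theorems 1 and 3 suggests a crossover when $1-w$ is of order $\sqrt H$.

## 7 Appendix

### 7.1 Preliminaries

Reparametrise so that $\theta^*=0$ and $\mathcal J=I$. The positive constants $C$ and $c'$ may change between lines. We often use that $y\mapsto\min(y,K)$ and $y\mapsto y^\gamma$, $0<\gamma\le1$, are subadditive. We also use

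$$y^{1-\kappa}=\kappa(1-\kappa)\int_{\mathbb R}\min(y,e^x)e^{-\kappa x}dx,\qquad 0<\kappa<1.\tag{7}$$

Taylor's theorem gives

$$\mathbb Ee^{\gamma\xi(\theta,y)}=1-\tfrac\gamma2\,\theta^\top(I-\gamma\Sigma)\theta+O(|\theta|^3).\tag{8}$$

Hence $\gamma\Sigma\prec I$ for $0<\gamma<\bar\gamma$. For such $\gamma$, convexity in $\gamma$ also gives $\mathbb Ee^{\gamma\xi}<1$ at every $\theta\ne0$. Under (C), $\mathbb Ee^{\xi/w}=1$ for all $\theta$, so $\Sigma=wI$ and $\bar\gamma=1/w$.

Put

$$S(s,u)=\sum_{s<i\le u}\psi(y_i),\quad U(s,u)=\frac{|S(s,u)|^2}{2(u-s)},\quad \Delta(s,u)=\log\frac{(u-s)W(s,u)}c-U(s,u).$$

**Lemma 1** (Segment weights)**.**

(a) $\|\Delta(0,n)\|_p\le C_pn^{-1/5}$ for every $p<\infty$.

(b) For a cautious analysis, $n\,\mathbb EW(0,n)\to\bar c$.

(c) For an exact analysis, $\mathbb EW(0,n)^{1-\kappa}\le C\kappa^{-1}n^{\kappa-1}$ for all $n$ and $0<\kappa\le\frac12$.

*Proof.* Fix a small $\rho>0$, and let $W^{\rm out}$ be the part of $W(0,n)$ coming from $|\theta|>\rho$. We claim that

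$$\mathbb E(W^{\rm out})^\gamma\le Ce^{-c'n}\quad\text{for some }\gamma\in(0,1].\tag{9}$$

Under (B), cover $\{|\theta|\ge\rho\}$ by finitely many sets $\mathcal O$ with $\mathbb E\sup_{\mathcal O}\xi<0$. For small $\gamma$ each has $\mathbb E\exp(\gamma\sup_{\mathcal O}\xi)<1$, which gives (9).

Under (C) with $w=1$, let $\mathcal E$ be the event that the sample mean of $\phi$ is within $\rho/2$ of $\mathbb E\phi$. For any $\gamma<1$, Jensen's and Hölder's inequalities give

$$\mathbb E(W^{\rm out})^\gamma\le\sup_{|\theta|>\rho}P_\theta(\mathcal E)^\gamma+P(\mathcal E^c)^{1-\gamma}.$$

Hoeffding's inequality yields (9). For $w<1$, Jensen's inequality bounds $W^{\rm out}$ by the $w$th power of its value at $w=1$, so (9) holds with $\gamma=1$.

(a) Outside an event whose probability is smaller than every power of $1/n$,

$$|S(0,n)|\le n^{0.55},\quad \Big\|\sum_i\nabla^2\ell(0,y_i)-nI\Big\|\le n^{0.55},\quad \sum_i\Gamma(y_i)\le Cn,\quad W^{\rm out}\le e^{-c'n}.$$

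Then $\sum_i\xi=\theta\cdot S(0,n)-n|\theta|^2/2+O(n^{-1/5})$ for $|\theta|\le n^{-0.4}$. For $n^{-0.4}\le|\theta|\le\rho$ the sum is at most $-n|\theta|^2/4$. Gaussian integration gives $\Delta=O(n^{-1/5})$.

In all cases $|\log W|\le C+C\sum_i\Gamma(y_i)+\log_+W^{\rm out}$, so $\|\Delta\|_{2p}=O(n)$. Cauchy–Schwarz disposes of the exceptional event.

(b) Apply Laplace's method to $\int(\mathbb Ee^\xi)^np_0$, using (8). The region $|\theta|>\rho$ is exponentially negligible, by compactness under (B) and by (9) under (C).

(c) For $v\ge1$, redefine $\mathcal E$ with radius $K\sqrt{v/n}$, where $K$ is chosen so that $P(\mathcal E^c)\le Ce^{-v}$. Then

$$\mathbb E\min(nW,e^v)\le C+n\int P_\theta(\mathcal E)p_0(\theta)\,d\theta\le Cv .$$

The last step is trivial if $2K\sqrt{v/n}\ge1$. Otherwise it follows from $P_\theta(\mathcal E)\le Ce^{-c'n\min(|\theta|^2,1)}$ for $|\theta|\ge2K\sqrt{v/n}$. Now use (7). ∎

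By (a) and a union bound, with probability tending to one as $n_0\to\infty$,

$$W(0,s)\ge c/(2s)\quad\text{for all }s\ge n_0.\tag{10}$$

**Lemma 2** (Moving the start of a segment)**.** There are random variables $\Xi_L$ with $\sup_{L\ge1}\mathbb E\,\Xi_L<\infty$ such that

$$\Big|\log\frac{W(s,u)}{W(0,u)}\Big|\le\begin{cases}\Xi_L(1+s/L)^{1/2}&\text{if }u\ge s+L,\\ \Xi_L\{(L/u)^{1/16}+L^{-1/10}\}&\text{if }s\le L,\ u>9L.\end{cases}$$

*Proof.* Write $x=s/L$ and $v=u/L$. Let $\Xi\ge1$ be the least number such that

$$|S(s,u)|^2\le\Xi\max(u-s,L)(1+v)^{1/4}\quad\text{for all }0\le s<u,$$

$$|\Delta(s,u)|\le\Xi L^{-1/10}(1+x)^{1/2}\quad\text{whenever }u-s\ge L.$$

We first check that $\mathbb E\,\Xi\le C$. For the second family, sum twentieth moments using Lemma 1(a). For the first, take the least $k\ge0$ with $u-s\le2^kL$, and put $i=\lfloor s/(2^kL)\rfloor$. Then $[s,u]\subset[i2^kL,(i+2)2^kL]$ and $1+v\ge(i+1)2^{k-1}$. By the Doob and Marcinkiewicz–Zygmund inequalities, the oscillation of the walk on that interval has sixteenth moment at most $C(2^kL)^8$. The bound follows because $\sum_{i,k}((i+1)2^k)^{-2}<\infty$.

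The log ratio equals

$$\log\frac u{u-s}+\Delta(s,u)-\Delta(0,u)+U(s,u)-U(0,u).$$

The first three terms obey both claimed bounds, with $\Xi_L=C\Xi$. If $v\le(2+x)^2$, each $U$ is at most $C\Xi(1+x)^{1/2}$. Otherwise, expanding the square gives

$$|U(s,u)-U(0,u)|\le C\Xi\{xv^{-3/4}+(1+x)^{5/8}v^{-3/8}+(1+x)^{5/4}v^{-1}\}\le C\Xi v^{-1/16}.\qquad∎$$

Reversing $y_{1:t}$ preserves its law and turns the last segment into the first, for all analyses at once. From now on we therefore take

$$p_t(u)=W(0,u)V_u/Z .$$

Here $V_t=1$, and for $u<t$, $V_u$ is $z$ times the total weight of segmentations of $(u,t]$. Let $Z^>=\sum_{u>L}W(0,u)V_u$.

A *chain* is a sequence $\mathbf s=(0=s_0<s_1<\dots<s_k)$ with $k\ge1$. Its *links* are the pairs $(s_{i-1},s_i)$, and its weight is $\mathrm{wt}_z(\mathbf s)=z^k\prod_iW(s_{i-1},s_i)$. Let $A_z(L)$ be the total weight of chains whose links all have length at most $L$. Let $A^\circ_z(L)$ be the total weight of chains with $s_k\le L$.

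**Lemma 3** (Reduction to chains)**.** For every $\eta>0$,

$$p_t(r>2L)\le\frac{e^{2\Xi_L}}{A^\circ_z(L)},\qquad p_t(r\le L)\le e^{\eta+\Xi_L^2/(4\eta)}A_{ze^\eta}(L)+\varepsilon_t,$$

where $\varepsilon_t\to0$ in probability as $t\to\infty$ on the event $A_{ze^\eta}(L)<\infty$.

*Proof.* Inserting a chain with $s_k\le L$ into a first segment $(0,u]$ with $u>2L$ produces distinct segmentations. Lemma 2 gives $W(s_k,u)\ge e^{-2\Xi_L}W(0,u)$, which proves the first bound.

For the second, cut each segmentation at its first link longer than $L$. A segmentation with no such link has at least $t/L$ links. Hence

$$Z-Z^>\le\sum_{\mathbf s}\mathrm{wt}_z(\mathbf s)\sum_{u>s_k+L}W(s_k,u)V_u+z^{-1}e^{-\eta t/L}A_{ze^\eta}(L),\tag{11}$$

where $\mathbf s$ runs over the chains in $A_z(L)$. Since $s_k\le kL$, Lemma 2 gives

$$\log\frac{W(s_k,u)}{W(0,u)}\le\Xi_L\sqrt{1+k}\le\eta(1+k)+\frac{\Xi_L^2}{4\eta}.\tag{12}$$

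Divide (11) by $Z$. Take $\varepsilon_t$ to be its last term divided by $W(0,t)\le Z$, and use (10). ∎

### 7.2 Proof of Theorems 1 and 2

For two cautious analyses, possibly equal, we first show that

$$\frac1{\log L}\sum_{n\le L}\min\{W^f(0,n),W^h(0,n)\}\to\mathbb E\min\{c_fe^{|N_f|^2/2},c_he^{|N_h|^2/2}\}\quad\text{in }L^1.\tag{13}$$

Consider a bounded Lipschitz function of $(S_f(0,n),S_h(0,n))/\sqrt n$. Its values at $n'<n$ have covariance $O(\sqrt{n'/n})$. Its logarithmic averages therefore converge in $L^2$ to the Gaussian mean, as in Lacey and Philipp (1990). With Lemma 1(a), this proves (13) when each $nW(0,n)$ is truncated at a fixed level.

Now $nW(0,n)$ converges in law to $ce^{|N|^2/2}$, whose mean is $\bar c$. By Lemma 1(b) it is uniformly integrable, so the truncation can be removed.

*Proof of Theorem 1.* Fix $a\in(0,1)$, and $\eta>0$ with $ae^{2\eta}<1$. Put $L=\lfloor e^{aT}\rfloor$, $L'=\lfloor L/T\rfloor$, $A=A_z(L)$ and $\bar a=a/(1-a)$. The symbol $o_P(1)$ refers to $t\to\infty$ followed by $H\to0$.

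By (13), $A_1:=z\sum_{r\le L}W(0,r)\to a$ in $L^1$. In particular $\mathbb EA=\sum_k(\mathbb EA_1)^k$ is finite for small $H$. We have

$$A=\sum_{r\le L}zW(0,r)(1+A^{(r)}),$$

where $A^{(r)}$ is a copy of $A$ independent of $W(0,r)$. Therefore

$$\mathbb E|A-\bar a|\le\mathbb EA_1\,\mathbb E|A-\bar a|+(1+\bar a)\,\mathbb E|A_1-a|,$$

and $A\to\bar a$ in $L^1$.

Call a chain in $A$ *far* if $s_k>L'$. Such a chain has a link of length in $(L'/k,L]$. Even with $z$ replaced by $ze^\eta$, far chains thus have expected total weight at most

$$\sum_kCk\,z\log(2kT)(ae^{2\eta})^{k-1}\to0 .$$

In (11), apply (12) to the far chains, and the second bound of Lemma 2 at scale $L'$ to the others. This gives $Z\le Z^>(1+\bar a+o_P(1))$.

Next, for $r\le L$, retain the segmentations that begin with a chain having $s_1=r$ and $s_k\le L'$, followed by a link to some $u>L$. The same bound of Lemma 2 gives, uniformly in $r$,

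$$p_t(r)Z\ge(1-o_P(1))\,Z^>\{zW(0,r)(1+A^{(r)})-\mathrm{far}(r)\},$$

where $\mathrm{far}(r)$ is the weight of far chains with $s_1=r$. Since $\mathbb E\sum_{r\le L}zW(0,r)|A^{(r)}-\bar a|\to0$, we obtain $\sum_{r\le L}(q_t-p_t)_+=o_P(1)$.

By (13), $\sum_rq_t\to1$ and $\sum_{r>L}q_t\to1-a$ in $L^1$. Hence

$$\sum_r|p_t-q_t|=2\sum_r(q_t-p_t)_++1-\sum_rq_t\le2(1-a)+o_P(1).$$

The left side is at most $1+\sum_rq_t$, so it is uniformly integrable. Let $a\uparrow1$. The last assertion of the theorem follows from (13). ∎

*Proof of Theorem 2.* The TVD is $1-\sum_r\min(p_t^f,p_t^h)$. Replace each $p_t$ by $q_t$ using Theorem 1. Then apply (13) with $\log L=1/\{H\max(\bar c_f,\bar c_h)\}$. ∎

### 7.3 Proof of Theorem 3

Here $\Sigma=I$ and $T=\pi/\sqrt{2cH}$, so $z\asymp T^{-2}$. Fix small $\eta,\delta>0$. All statements are for $H$ sufficiently small given these constants.

#### 7.3.1 Coarse graining

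Put

$$R=\lceil T^6\rceil,\qquad m=\lceil e^{(\log T)^2}\rceil,\qquad\lambda=\log m,\qquad B_j=\lceil e^{\delta T}\rceil m^j .$$

The *$j$-blocks* are the intervals $[iB_j,(i+1)B_j)$. The *level* of a link $(s,u)$ is the least $j$ for which $\lfloor u/B_j\rfloor-\lfloor s/B_j\rfloor\le R$. This difference is non-increasing in $j$.

The endpoints of a link of level $j+1$ lie in $j$-blocks separated by $d$ whole $j$-blocks, where $R\le d<(R+1)m$. Let $s'=(\lfloor s/B_j\rfloor+1)B_j$ and $u'=\lfloor u/B_j\rfloor B_j$, and define

$$\widetilde W(s,u)=\frac{c\,e^{U'}}{dB_j},\qquad U'=\min\{U(s',u'),T^2\}.$$

For links of level $0$ put $\widetilde W=W$.

Whether a link has level $j+1$, and if so its weight $\widetilde W$, is determined by the two $j$-blocks containing its endpoints. That weight uses only the data between those blocks. It is therefore independent of all links that end in or before the first block, or start in or after the second.

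**Lemma 4.** With probability tending to one, every sequence $0\le s_0<\dots<s_k$ in which $s_0$ and all link lengths are at most $e^{2T}$ satisfies

$$\Big|\sum_{i=1}^k\log\frac{W(s_{i-1},s_i)}{\widetilde W(s_{i-1},s_i)}\Big|\le\eta k .$$

*Proof.* For $n=u-s\in[B_0,e^{2T}]$ let

$$\mathrm{err}(s,u)=\Big(\max_{s',u'}\Big|\log W(s,u)-\log\frac{c\,e^{U'}}{u'-s'}\Big|-\frac\eta2\Big)_+ ,$$

with the maximum over $0\le s'-s\le n/R$ and $0\le u-u'\le n/R$. This range includes the pair used in $\widetilde W$.

Suppose that $|\Delta(s,u)|\le\eta/4$, that $|S(s,u)|\le T\sqrt n$, and that all $|S(s,s')|$ and $|S(u',u)|$ are at most $T\sqrt{n/R}$. Then $|U(s,u)-U'|=O(T^2R^{-1/2})=o(1)$, so $\mathrm{err}(s,u)=0$.

By Lemma 1(a) and Bernstein's maximal inequality, these conditions fail with probability at most $C_pB_0^{-p}+Ce^{-c'T^2}$, for every $p$. Also $\|\mathrm{err}(s,u)\|_2=O(T^2)$. Hence $\mathbb E\,\mathrm{err}(s,u)\le e^{-10T}$.

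The sequence $e_s=\sum_u\mathrm{err}(s,u)$ is stationary with mean at most $e^{-8T}$. By the maximal ergodic theorem, $\sum_{s<n}e_s\le ne^{-3T}$ for all $n$, with probability at least $1-e^{-5T}$. Since $s_k\le(k+1)e^{2T}$, the total error is then at most $k\eta/2+(k+1)e^{-T}\le\eta k$. ∎

**Lemma 5.** There is a constant $C_\eta$ such that, for every link of positive level,

$$e^{-\eta}(v-C_\eta)\le\mathbb E\min(e^{U'},e^v)\le e^\eta(v+C_\eta).$$

The lower bound holds for $0\le v\le T^2$, and the upper bound for all $v\ge0$.

*Proof.* It suffices to treat $v\le T^2$. Let $N=S(s',u')/\sqrt{u'-s'}$ and $U=|N|^2/2$. Since $u'-s'\ge e^{\delta T}$, we have $\mathbb Ee^{x\cdot N-|x|^2/2}=1+o(1)$ uniformly in $|x|\le2T$. Under the corresponding tilted law, $\mathbb E|N-x|^2=2+o(1)$.

Note that $e^{x\cdot N-|x|^2/2}=e^Ue^{-|x-N|^2/2}$. For fixed $\rho>0$ this gives

$$(1-e^{-\rho^2/2})\min(e^U,e^v)\le\frac1{2\pi}\int_{|x|\le\sqrt{2v}+\rho}e^{x\cdot N-|x|^2/2}dx .$$

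Indeed, for $U\le v$ the domain contains the disc of radius $\rho$ about $N$. For $U>v$, use that the integral is a radial convex function of $N$, and so increases with $|N|$. Similarly,

$$e^U\mathbf 1\{U\le v\}\ge\frac1{2\pi}\int_{|x|\le\sqrt{2v}-\rho}e^{x\cdot N-|x|^2/2}\mathbf 1\{|N-x|\le\rho\}\,dx .$$

The first right side has mean $(1+o(1))(\sqrt{2v}+\rho)^2/2$. By Chebyshev's inequality, the second has mean at least $(1-3\rho^{-2})(\sqrt{2v}-\rho)_+^2/2$. Take $\rho$ large. ∎

Convolution enters through an elementary identity. For $y=y_1y_2$,

$$\Phi(y,x):=\int_{\mathbb R}\min(y_1,e^v)\min(y_2,e^{x-v})\,dv=\min(y,e^x)\,(2+|x-\log y|).$$

Lemma 5 therefore gives, for all $y\ge0$ and real $x$,

$$\mathbb E\min(ye^{U'},e^x)\le e^\eta\,\Phi(y,x+C_\eta).\tag{14}$$

Conversely, for $y_1,y_2\ge T^{-3}$ and $0\le x\le2T$,

$$\mathbb E\min(ye^{U'},T^3e^x)\ge e^{-\eta}\int_0^x\min(y_1,e^v)\min(y_2,e^{x-v})\,dv.\tag{15}$$

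To see (15), first let $y\le T^2e^x$. Lemma 5 bounds the left side below by $e^{-\eta}y(x+3\log T-\log y-C_\eta)$. This is at least $e^{-\eta}\Phi(y,x)$, directly when $y\le e^x$, and because $\Phi\le2y$ when $y>e^x$. If instead $y>T^2e^x$, the left side is at least $T^2e^x$ and the integral is at most $xe^x$.

#### 7.3.2 Upper bound on the run length

Fix $\epsilon\in(0,\frac14)$. Take $\delta=\epsilon$, choose $\eta$ with $e^{3\eta}<(1+\epsilon)^2$, and put $\zeta=ze^{-\eta}$.

**Step 1: a recursion.** Set $Y_0=\zeta$ on every $0$-block. On a $(j+1)$-block with sub-blocks $I_1,\dots,I_m$, set

$$Y_{j+1}=\frac1m\sum_iY_j(I_i)+\frac1m\sum_{i'-i>R}\frac{c}{i'-i-1}Y_j(I_i)Y_j(I_{i'})e^{U'_{ii'}} .$$

Then $Y_j\ge\zeta$, and the $Y_j(I)$ are i.i.d. over $j$-blocks $I$. Moreover, $B_jY_j(I)$ is a sum of terms $\zeta^k\prod\widetilde W$ over distinct increasing sequences in $I$, where $k$ is the number of points.

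Let $F_j(x)=\mathbb E\min(Y_j,e^x)$, $l=7\log T$ and $c_1=ce^{-2\eta}$. We claim that, for $0\le x\le2T$,

$$F_{j+1}(x)\ge\min\Big\{\frac{e^x}8,\ (1-T^{-3})F_j(x+\lambda-l)+c_1\lambda\int_0^{(x-l)_+}F_j(v)F_j(x-l-v)\,dv\Big\}.\tag{16}$$

Put $K=e^x$. Let $Q_1$ be the first term of $Y_{j+1}$ with each $Y_j$ truncated at $mT^{-3}K$. Let $Q_2$ be the second term with each product $Y_jY_je^{U'}$ truncated at $T^{-4}K$. Then

$$\mathbb EQ_1\ge F_j(x+\lambda-l),\qquad \operatorname{Var}Q_1\le T^{-3}K\,\mathbb EQ_1,\qquad Q_2\le K/4 .$$

The coefficients in $Q_2$ sum to $c\{\lambda-O(\log T)\}$. By independence and (15), $\mathbb EQ_2$ is at least the integral term in (16).

If $\mathbb EQ_1>K/4$, Chebyshev's inequality gives $\mathbb E\min(Q_1,K)\ge K/8$. Otherwise

$$(Q_1+Q_2-K)_+\le(Q_1-\mathbb EQ_1-K/2)_+\le\frac{(Q_1-\mathbb EQ_1)^2}{2K},$$

so $\mathbb E\min(Q_1+Q_2,K)\ge(1-T^{-3})\mathbb EQ_1+\mathbb EQ_2$. This proves (16).

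**Step 2: a subsolution.** Put $T_1=(1+\epsilon)T$, $\omega=\pi/T_1$, and

$$\alpha(a)=\zeta\sec^2(\omega a/2),\qquad\kappa(a)=\omega\tan(\omega a/2).$$

Then $\dot\alpha=\kappa\alpha$ and $\dot\kappa=c_0\alpha$, where $c_0=\omega^2/(2\zeta)\to ce^\eta(1+\epsilon)^{-2}<c_1$. Also $\alpha(a)\asymp(T_1-a)^{-2}$ and $\kappa(a)\le2/(T_1-a)$.

Write $a_j=j(\lambda-l)$, $\alpha_j=\alpha(a_j)$ and $\kappa_j=\kappa(a_j)$. We show that, as long as $T_1-a_j\ge T^{1/3}$,

$$F_j(x)\ge\alpha_je^{\kappa_j(x-2\lambda)}\qquad\text{for }0\le x\le T_1-a_j.\tag{17}$$

This holds at $j=0$. For the induction step, let $\tau=\kappa_{j+1}-\kappa_j$ and $0\le x\le T_1-a_{j+1}$. Uniformly in $j$,

$$\kappa_{j+1}\lambda=o(1),\qquad\tau=(1+o(1))c_0\lambda\alpha_j,\qquad\tau x=o(1),\qquad e^{-\tau\lambda}\le1-T^{-3}.$$

Since $\alpha_{j+1}\le\alpha_je^{\kappa_{j+1}(\lambda-l)}$,

$$\begin{aligned}\alpha_{j+1}e^{\kappa_{j+1}(x-2\lambda)}&\le\alpha_je^{\kappa_j(x-l-\lambda)}e^{-\tau\lambda}e^{\tau(x-l)}\\&\le\alpha_je^{\kappa_j(x-l-\lambda)}\big\{1-T^{-3}+c_1\lambda\alpha_je^{-3\kappa_j\lambda}(x-l)_+\big\}.\end{aligned}$$

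The last expression results from substituting (17) into the second entry of the minimum in (16). The left side is also below $e^x/8$. This proves (17).

**Step 3: conclusion.** At the last admissible $j$ we have $F_j(0)\ge c'T^{-2/3}$ and $\log B_j\le(1+2\epsilon+o(1))T$. Let $n=\lceil e^{\epsilon T}\rceil$ and $L=(n+1)B_j$, so that $2L\le e^{(1+4\epsilon)T}$. Write $I_i=[iB_j,(i+1)B_j)$. By Lemma 4 and (10), with probability tending to one,

$$A_z^\circ(L)\ge\frac c2\sum_{i=1}^n\frac{\min\{Y_j(I_i),1\}}{i+1}.$$

The right side has bounded variance and mean at least $c'\epsilon T^{1/3}$. Lemma 3 gives

$$\sup_t\mathbb E\,p_t\big(r>e^{(1+4\epsilon)T}\big)\to0.$$

#### 7.3.3 Lower bound on the run length

Fix $\epsilon\in(0,1)$ and let $L=\lfloor e^{(1-\epsilon)T}\rfloor$. By Lemma 3 it suffices to show that $A_{ze^\eta}(L)\to0$ in probability, for some fixed $\eta>0$. We redefine $\zeta,Y,F_j,\alpha_j,\kappa_j$ for this subsection. Put

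$$\zeta=ze^{3\eta},\qquad b=2\lambda,\qquad j^*=\lceil(1-\epsilon)T/\lambda\rceil .$$

Every link of length at most $L$ has level at most $j^*$.

**Step 1: a recursion.** For $j$-blocks $I$ and $J$, consider sequences $s_1<\dots<s_k$ with $s_1\in I$ and $s_k\in J$. Let $B_jY_k(I,J)$ be the sum of $\prod\widetilde W$ over those whose $k-1$ links have level at most $j$. Define $X_k(I,J)$ in the same way, allowing levels up to $j+1$. For real $x$ set

$$F_j(x)=\sup_I\sum_{k,J}\zeta^k\,\mathbb E\min\{Y_k(I,J),e^x\},$$

and define $G_j$ likewise from $X_k$. For given $k$, at most $k(R+1)m$ blocks $J$ contribute, so

$$F_j(x)\le G_j(x)\le\zeta e^{x+b}.\tag{18}$$

Splitting $(j+1)$-blocks into $j$-blocks and using subadditivity gives

$$F_{j+1}(x)\le G_j(x+\lambda).\tag{19}$$

Cutting a sequence at its first link of level $j+1$ gives

$$X_k(I,J)=Y_k(I,J)+\sum_{k_1+k_2=k}\ \sum_{J_1,I_1}Y_{k_1}(I,J_1)\,\frac{c\,e^{U'}}d\,X_{k_2}(I_1,J).$$

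The inner sum is over pairs of $j$-blocks joined by links of level $j+1$. The three factors in each term are independent. For fixed $J_1$ we have $\sum_{I_1}1/d\le\lambda+o(1)$ and $\log(d/c)+C_\eta\le b$.

Let $G^{(n)}$ be $G_j$ restricted to $k\le n$. Subadditivity and (14) yield

$$G^{(n)}(x)\le F_j(x)+ce^{2\eta}\lambda\,(F_j*G^{(n-1)})(x+b),\qquad G^{(0)}=0,\tag{20}$$

where the convolution is over $\mathbb R$.

**Step 2: a supersolution.** Suppose that $F_j(x)\le\alpha e^{\kappa x}$ on $\mathbb R$, with $\alpha\ge\zeta$ and $\kappa\ge0$. Put

$$c_2=ce^{3\eta},\qquad\tau=c_2\lambda\alpha,\qquad\kappa'=\kappa+\tau,\qquad\alpha'=\alpha e^{5\tau b}.$$

We claim that, if $3\kappa'b\le\eta$, then

$$G_j(x)\le\alpha'e^{\kappa'x}\quad\text{for all }x\in\mathbb R.\tag{21}$$

We prove this for $G^{(n)}$ by induction on $n$. For $x<-3b$ it follows from (18). For $x\ge-3b$,

$$(F_j*G^{(n-1)})(x+b)\le\alpha\alpha'\int_{-2b}^{x+3b}e^{\kappa v+\kappa'(x+b-v)}dv .$$

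To check this, use the two exponential bounds on $-b\le v\le x+2b$. By (18), the range $v<-b$ contributes at most $2\alpha\alpha'e^{\kappa'(x+b)}$. The range $v>x+2b$ contributes at most $2\alpha^2e^{\kappa(x+b)}$. Since $b\ge4$, these amounts are covered by the parts of the right side over $[-2b,-b]$ and $[x+2b,x+3b]$.

Evaluating the integral bounds the last term of (20) by

$$e^{-\eta+\kappa'b+2\tau b}\,\alpha'e^{\kappa'x}\big(1-e^{-\tau(x+5b)}\big)\le\alpha'e^{\kappa'x}-\alpha e^{\kappa x}.$$

This proves (21). By (19), the bound $F_j(x)\le\alpha_je^{\kappa_jx}$ therefore propagates under

$$\kappa_{j+1}=\kappa_j+c_2\lambda\alpha_j,\qquad\alpha_{j+1}=\alpha_j\exp(\lambda\kappa_{j+1}+10c_2\lambda^2\alpha_j),\tag{22}$$

for as long as $3\kappa_{j+1}b\le\eta$.

**Step 3: solving the recursion.** Take $\kappa_0=\sqrt\delta/T$. By Lemma 1(c),

$$\varrho:=\sum_{n\le(R+1)B_0}\mathbb EW(0,n)^{1-\kappa_0}\le C\sqrt\delta\,T^2 .$$

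Thus $\zeta\varrho\le C\sqrt\delta$, with $C$ independent of $\delta$ and $\eta$. Since $\min(y,e^x)\le e^{\kappa_0x}y^{1-\kappa_0}$, we may take $\alpha_0=\zeta B_0^{\kappa_0}/(1-\zeta\varrho)$.

In the variables $\hat\kappa=T\kappa$ and $\hat\alpha=c_2T^2\alpha$, (22) is a consistent one-step scheme, with step $\lambda/T\to0$, for

$$\frac{d\hat\kappa}{da}=\hat\alpha,\qquad\frac{d\hat\alpha}{da}=\hat\kappa\hat\alpha .$$

Its initial point is within $O(\eta+\sqrt\delta)$ of $(0,\pi^2/2)$. The solution from the latter point is

$$\hat\kappa=\pi\tan(\pi a/2),\qquad\hat\alpha=\tfrac{\pi^2}2\sec^2(\pi a/2),$$

which is bounded on $[0,1-\epsilon/2]$. By continuous dependence and the discrete Gronwall inequality, there is $\eta_0(\epsilon)>0$ such that, for $\eta,\delta\le\eta_0$,

$$\alpha_j=O(T^{-2}),\qquad\kappa_j=O(T^{-1})\qquad\text{for all }j\le j^*.$$

In particular $3\kappa_jb\le\eta$ throughout. Fix $\eta=\eta_0$.

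**Step 4: chains from the origin.** Give a chain with $k$ links the weight $(ze^{2\eta})^k\prod\widetilde W$. Let $\widetilde A_j(J)$ be the total weight of chains that end in the $j$-block $J$ and have all levels at most $j$. Put

$$\gamma=1-1/\lambda,\qquad M_j=\sum_J\mathbb E\widetilde A_j(J)^\gamma .$$

Note that $(ze^{2\eta})^\gamma\le\zeta$, because $\log(1/z)=o(\lambda)$.

Cut each chain at its first link of level $j+1$, allowing the part before that link to be empty. Independence and subadditivity give

$$M_{j+1}\le M_j+(1+M_j)\Big(\sum_{d<(R+1)m}(c/d)^\gamma\Big)\Big(\sup\mathbb Ee^{\gamma U'}\Big)\Big(\sup_I\sum_{k,J}\zeta^k\,\mathbb EX_k(I,J)^\gamma\Big).$$

The first large bracket is $O(\lambda)$. The second is $O(\lambda)$ by (7) and Lemma 5. By (7), (18) and (21), the third is at most

$$\frac1\lambda\int G_j(x)e^{-x/\lambda}dx=O(T^{-2}).$$

There are $O(T/\lambda)$ levels, so $1+M_{j^*}\le(1+M_0)e^{O(\lambda/T)}$.

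At level $0$, chains with $k$ links end in at most $2kR$ blocks. The moments of order $1-\kappa_0$ of their weights sum to at most $(\zeta\varrho)^k$. Hölder's inequality gives

$$M_0\le\sum_{k\ge1}(2kR)^{1/\lambda}(\zeta\varrho)^{k/2}\le C\delta^{1/4}.$$

On the event of Lemma 4, $A_{ze^\eta}(L)\le\sum_J\widetilde A_{j^*}(J)$. For $0<x<1$, Markov's inequality now gives

$$\limsup_{H\to0}P\big(A_{ze^\eta}(L)>x\big)\le C\delta^{1/4}/x .$$

The left side does not depend on $\delta$, so it is zero. Together with Section 7.3.2, this proves (5). ∎

### 7.4 Proof of Proposition 1 and Corollary 1

An overconfident analysis satisfies (B). Choose $\gamma\in(\bar\gamma,1)$. By continuity there is a set $\mathcal O$ of positive prior mass for which $\underline\xi=\inf_{\mathcal O}\xi$ has $\mathbb Ee^{\gamma\underline\xi}>1$.

Since $\mathbb E\underline\xi<0$, some $\gamma_1\in(0,\gamma)$ satisfies $\mathbb Ee^{\gamma_1\underline\xi}=1$, and $v:=\mathbb E[\underline\xi e^{\gamma_1\underline\xi}]>0$. Take $n=\lceil\log L/(\gamma v)\rceil$. By Cramér's theorem,

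$$P\Big(\sum_{i\le n}\underline\xi(y_i)\ge nv\Big)=L^{-\gamma_1/\gamma+o(1)}.$$

With probability tending to one, one of the disjoint stretches of length $n$ in $(L/2,L]$ therefore has $W\ge c'L^{1/\gamma}$. By (10), $A_z^\circ(L)\ge c'z^2L^{1/\gamma-1}$. This diverges for $L=\lfloor H^{-K}/2\rfloor$ with $K>2\gamma/(1-\gamma)$. Lemma 3 proves the proposition.

For the corollary, $p_t^f$ concentrates where $\sqrt H\log r$ is near $\pi/\sqrt{2c_f}$. Under $p_t^h$, that quantity tends to infinity, to zero, or to $\pi/\sqrt{2c_h}$, by Theorem 1, Proposition 1 and Theorem 3 respectively. ∎

### 7.5 Proof of Theorem 4

The uniform bounds give (B). For small $\gamma$, the inequality $\mathbb Ee^{\gamma\xi_f}\le1$ holds near $\theta_f^*$ by (8), and elsewhere by the covering used for (9). Thus $w^*>0$, and $f$ is cautious for $w<w^*$.

Since $|f^{\beta-1}-h^{\beta-1}|\le|f-h|^{\beta-1}$, Jensen's inequality gives

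$$\sup_\theta\mathbb E|\ell_f-\ell_{h_k}|\le w\Big\{\frac{(2M\epsilon_k)^{\beta-1}}{\beta-1}+2M^{\beta-1}\epsilon_k\Big\}\to0 .$$

Finite differences and the uniform $C^3$ bound show that gradients and Hessians also converge in $L^1(g)$, uniformly near $\theta^*_f$. For large $k$ the minimiser $\theta_k^*$ is therefore unique and Condition 1 holds. Moreover $\theta_k^*\to\theta^*_f$, $\mathcal J_k\to\mathcal J_f$, and $\psi_k\to\psi_f$ in $L^2(g)$.

Take $\gamma\in(1,\bar\gamma_f)$. The remainder in (8) is uniform in $k$, so $\mathbb Ee^{\gamma\xi_k}\le1$ on a fixed open ball about $\theta_f^*$ for large $k$. Off that ball, $\mathbb Ee^{\gamma\xi_k}$ converges uniformly to $\mathbb Ee^{\gamma\xi_f}$, whose maximum there is below one. Hence $h_k$ is eventually cautious, and $\bar c_k\to\bar c_f$.

By Fatou's lemma, the numerator in (3) has lower limit at least $\bar c_f$. So $\mathcal D(f,h_k)\to0$. ∎

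### 7.6 Proof of Proposition 2

Let $\varphi(x)=\frac{\nu+1}2\log(1+x^2/\nu)$, so that the Student's-t log loss is $\log\sigma+\varphi((y-\mu)/\sigma)$ up to a constant.

*Bayes' rule.* For each $\sigma$, the expected loss is uniquely minimised at $\mu=0$, because $\varphi$ is even and increasing in $|x|$. Its second derivative in $\mu$ there is $\sigma^{-1}\mathbb E[y\,\varphi'(y/\sigma)]>0$. At $\mu=0$ it is coercive in $\log\sigma$ with positive second derivative, and the mixed derivative vanishes. Conditions 1 and 2(B) follow.

Let $h^*$ be the fitted density, with scale $\sigma^*$, and put $v=y^2/(\nu\sigma^{*2}+y^2)$. The score equation for $\sigma$ shows that $v$ has mean $1/(\nu+1)$ under both $g$ and $h^*$. Differentiation gives

$$\frac{\partial_\mu^2h^*}{h^*}=\frac{\nu+1}{\nu\sigma^{*2}}(1-v)\{(\nu+3)v-1\}.$$

This is a strictly concave quadratic in $v$, with mean zero under $h^*$.

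Since $\log(g/h^*)$ is strictly concave in $y^2$, the set $\{g>h^*\}$ is an interval in $v$, with endpoints $v_1<v_2$. Hence

$$\int(v-v_1)(v_2-v)(g-h^*)\,dy>0 .$$

Affine functions of $v$ have equal means under $g$ and $h^*$, so $\mathbb E_g[\partial_\mu^2h^*/h^*]>0$. By (8), $I-\Sigma$ has a negative eigenvalue, and thus $\bar\gamma<1$. The Gaussian analysis is exact, so Corollary 1 applies.

*The βD.* The Gaussian expected loss is uniquely minimised at the true parameter, with $\mathcal J=w\int f^\beta\,\nabla\log f\,(\nabla\log f)^\top\succ0$. For $0\le i\le k\le3$ we have $|x^i\varphi^{(k)}(x)|\le C\{1+\varphi(x)\}$, uniformly in $\nu\in[1,\infty]$. The first three $\theta$-derivatives of (2) are therefore bounded by $C+C(1+\varphi)^3e^{-(\beta-1)\varphi}$, which is uniformly bounded. Theorem 4 applies. ∎
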